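\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vone}{\mathbf{1}}
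\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Centrality Determines the Approximability of Submodular Maximization over General Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximization of a non-monotone DR-submodular function over a general convex body $\cK\subseteq[0,1]^n$ is usually analyzed through the minimum $\ell_\infty$ norm $m$ of a feasible point, which leads to the approximation ratio $(1-m)/4$. We show that the problem is governed by a different parameter, the \emph{centrality}
\[
 \kappa(\cK)=\max_{\vy\in\cK}\Big(\sqrt{\min\nolimits_i y_i}+\sqrt{1-\max\nolimits_i y_i}\Big)^2 .
\]
We give offline and online algorithms with ratio $\kappa(\cK)/4$, and we prove that this ratio is optimal for every value of $\kappa$. The ratio interpolates smoothly between $(1-m)/4$ and the optimal unconstrained ratio $1/2$. In particular, every convex body that contains the center of the cube admits $1/2$-approximation. No other property of the constraint can help by more than a factor of $4$: for every body $\cK$ that does not lie in a facet of the cube, the best ratio achievable on the refinements of $\cK$ is between $\kappa(\cK)/4$ and $\kappa(\cK)$. We also obtain tight ratios for classes of matroid base constraints and of relaxed covering constraints. Our main tool shows that the inequality needed by the algorithms has to be checked only on functions of one or two variables.
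\end{abstract}

\section{Introduction}

Continuous DR-submodular functions are one of the few broad classes of non-concave objectives that can be maximized with provable guarantees. They include the multilinear extensions of submodular set functions, so algorithms for them also drive many discrete results. When the objective is not monotone, most guarantees require a down-closed constraint.\footnote{A set $\cK\subseteq[0,1]^n$ is \emph{down-closed} if $\vzero\le\vx\le\vy\in\cK$ implies $\vx\in\cK$.} Many natural constraints are not of this kind. A committee may have to take a fixed share of each of several groups, and a network may have to be a spanning tree.

Vondr\'ak~\cite{V13} proved that general convex constraints admit no constant approximation in sub-exponential time. D\"urr et al.~\cite{DTST20} bypassed this barrier with a ratio that depends on $m=\min_{\vy\in\cK}\|\vy\|_\infty$. Du~\cite{D22} later obtained $(1-m)/4$ in polynomial time. Mualem and Feldman~\cite{MF23} matched this ratio online, and showed that no better function of $m$ is possible.

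Mualem, Tukan and Feldman~\cite{MTF24} then asked for a view of the problem that goes beyond $m$ and moves smoothly between hard and easy constraints. They proposed to write $\cK$ as the sum of a general body and a down-closed body. Their guarantee improves with the value carried by the down-closed part of the optimum. However, it comes without a matching hardness result. Furthermore, the down-closed part is zero whenever $\sum_i x_i$ is constant on $\cK$, as it is for spanning trees. This leaves two basic questions. Which property of a general convex body makes it easy? And what is the best ratio that this property allows?

\paragraph{Our contribution}
We answer both questions with a single parameter. For a point $\vy\in[0,1]^n$ and a body $\cK$, define the \emph{centrality}
\[
 \kappa(\vy)\triangleq\Big(\sqrt{\min\nolimits_i y_i}+\sqrt{1-\max\nolimits_i y_i}\Big)^2\in[0,2],
 \qquad
 \kappa(\cK)\triangleq\max_{\vy\in\cK}\kappa(\vy).
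\]
Our results are as follows.
\begin{itemize}
\item We give a deterministic offline algorithm with ratio $\kappa(\cK)/4$ (Theorem~\ref{thm:offline}), and an online algorithm with the same ratio and $O(\sqrt L)$ regret over $L$ time steps (Theorem~\ref{thm:online}). In other words, a single feasible point in $[\ell,m]^n$ yields the ratio
\[
 \tfrac14\big(\sqrt{\ell}+\sqrt{1-m}\big)^2 .
\]
Table~\ref{tab:ratios} lists some special cases.

\item This ratio is optimal for all $0\le\ell\le m\le1$, even when the constraint is one linear inequality (Theorem~\ref{thm:tight}).

\item Centrality captures the difficulty of every individual body. If $\cK$ does not lie in a facet of the cube, then the best ratio achievable on its refinements is between $\kappa(\cK)/4$ and $\kappa(\cK)$ (Theorem~\ref{thm:every}). Hence the refinements of a family of such bodies admit a constant ratio if and only if the centrality of the family is bounded away from zero.

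\item If a matroid and its dual both have fractional base packing number at least $\nu\in(1,2]$, then the optimal ratio for maximizing a non-negative submodular function over the bases is $1-1/\nu$ (Theorem~\ref{thm:bases}). For this class, we close the gap of $2$ between the algorithm and the hardness result of Vondr\'ak~\cite{V13}.

\item Relaxing covering constraints by a factor $\beta$ turns a general body ($\beta=1$) gradually into a down-closed one ($\beta=0$). We determine the optimal ratio as a function of $\beta$ and $m$ throughout the range in which it is below $1/3$ (Theorem~\ref{thm:covering}). This improves the fairness guarantee of~\cite{MTF24}.
\end{itemize}
We do not determine the optimal constant for down-closed bodies. For these bodies, the specialized algorithms cited below remain preferable to ours.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\hline
Known feasible point & Ratio of~\cite{D22,MF23} & Optimal ratio (this paper)\\
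\hline
$\vy\in[0,m]^n$ & $(1-m)/4$ & $(1-m)/4$\\
$\vy\in[\delta,1-\delta]^n$ & $\delta/4$ & $\delta$\\
$\vy=0.1\cdot\vone$ & $0.225$ & $0.4$\\
$\vy=0.5\cdot\vone$ & $0.125$ & $0.5$\\
\hline
\end{tabular}
\caption{Ratios for general convex bodies. Given $\vy\in[\ell,m]^n$, one can also get $\ell/4$ by reflecting the cube, and $\ell(1-m)$ by returning $\vy$ itself. Neither of these ever exceeds $1/4$.}
\label{tab:ratios}
\end{table}

\subsection{Related work}

\paragraph{Offline DR-submodular optimization.}
Without constraints, the double greedy method gives $1/2$-approximation~\cite{BFNS15,BBK19,NRW20}, and this is optimal~\cite{FMV11}. Buchbinder et al.~\cite{BFNS14} obtained the same ratio for selecting exactly half of the ground set. For down-closed bodies, the ratio rose from $1/e$~\cite{FNS11,BLKB17} to $0.401$~\cite{BF24}. Recently, Aggarwal and Lu~\cite{AL26} reached $4/9$, and Aggarwal and Du~\cite{AD26} reached $2\sqrt3-3\approx0.464$. The hardness bound for this case was lowered from $0.478$~\cite{OV11} to $8/17$~\cite{FK26} and to about $0.4704$~\cite{AL26}.

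The work closest to ours is~\cite{AL26}. It gives the ratio $4(1-\zeta)/(3-2\zeta)^2$ for down-closed bodies containing $\zeta\cdot\vone$, where $\zeta\le1/2$. Its algorithm applies a non-linear map to every coordinate, and relies on down-closedness to stay feasible. Section~\ref{sec:technique} explains what we take from that work.

\paragraph{Online (regret minimization) DR-submodular optimization.}
Non-monotone objectives over general convex bodies were studied online by Thang and Srivastav~\cite{TS21}, and then in~\cite{MF23,MTF24}. Zhang et al.~\cite{Z24} obtained $(1-m)/4$ by gradient ascent, playing the midpoint between the current state and a feasible point of minimum norm. Pedramfar and Aggarwal~\cite{PA24} developed a general framework for such reductions to online linear optimization. We use both this framework and the idea of playing a midpoint.

\subsection{Paper organization}
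Section~\ref{sec:prelim} defines the problem, and Section~\ref{sec:technique} outlines the proofs. The offline and online algorithms appear in Sections~\ref{sec:offline} and~\ref{sec:online}, and the hardness results in Section~\ref{sec:hard}. Section~\ref{sec:bases} treats matroid bases, and Appendix~\ref{app:covering} treats covering and fairness constraints.

\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors are coordinate-wise, and $\ve_i$ is the $i$-th standard basis vector. A continuously differentiable function $F\colon[0,1]^n\to\bR$ is \emph{DR-submodular} if $\nabla F(\vx)\ge\nabla F(\vy)$ whenever $\vx\le\vy$. For twice differentiable $F$, this means that all the entries of the Hessian are non-positive. Such functions are concave along non-negative directions, and in particular in each coordinate.

Our goal is to maximize a non-negative DR-submodular function $F$ over a \emph{body}, that is, a non-empty compact convex set $\cK\subseteq[0,1]^n$. A \emph{query} returns the value and the gradient of $F$ at any point of the cube, feasible or not. We are given positive upper bounds $D$ on the diameter of $\cK$ and $G$ on $\max_{\vx\in[0,1]^n}\|\nabla F(\vx)\|_2$. As in~\cite{MTF24}, we assume that linear programs whose constraints include membership in $\cK$ can be solved efficiently.

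\subsection{Online Optimization}

The online problem has $L$ time steps. In step $k$, the algorithm picks $\vz^{(k)}\in\cK$. It then earns $F_k(\vz^{(k)})$, and gets query access to the non-negative DR-submodular function $F_k$. The bound $G$ applies to all of these functions. The total reward is compared with that of the best fixed point of $\cK$.

Both our algorithms use the standard guarantee of online gradient ascent. Below, $\Pi_\cK$ is the Euclidean projection onto $\cK$.\footnote{Exact projections are only a convenience. Given $\vu$, the Frank-Wolfe method uses $O(L)$ linear optimizations over $\cK$ to find $\vx\in\cK$ with $\inner{\vu-\vx}{\vo-\vx}\le D^2/L$ for all $\vo\in\cK$~\cite{J13}. Then $\|\vx-\vo\|_2^2\le\|\vu-\vo\|_2^2+2D^2/L$, so using $\vx$ in place of $\Pi_\cK(\vu)$ at most doubles the bound of Lemma~\ref{lem:oga}.}

\begin{lemma}[Zinkevich~\cite{Z03}]\label{lem:oga}
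Let $\vx^{(1)}\in\cK$ and $\vx^{(k+1)}=\Pi_\cK\big(\vx^{(k)}+\frac{D}{G'\sqrt L}\,\vg^{(k)}\big)$, where $\vg^{(1)},\dots,\vg^{(L)}$ are arbitrary vectors of norm at most $G'$ that may depend on the iterates. Then $\sum_{k=1}^L\inner{\vg^{(k)}}{\vo-\vx^{(k)}}\le DG'\sqrt L$ for every $\vo\in\cK$.
\end{lemma}

\subsection{Finding a Central Point}

Our algorithms take a point $\vy\in\cK$ as input, and achieve the ratio $\kappa(\vy)/4$. The next lemma supplies an almost optimal choice for this point.

\begin{lemma}\label{lem:anchor}
For every $\eps\in(0,1)$, a point $\vy\in\cK$ with $\kappa(\vy)\ge(1-\eps)\kappa(\cK)$ can be found by solving $O(\eps^{-2})$ linear programs.
\end{lemma}
\begin{proof}
Compute $\ell^*=\max_{\vy\in\cK}\min_i y_i$, and note that $\ell^*\le\kappa(\cK)$. Let $J=\lceil4\eps^{-2}\rceil$. For each $j=0,\dots,J$, minimize $\max_i y_i$ over the points $\vy\in\cK$ with $\min_i y_i\ge j\ell^*/J$. Return the most central point found.

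Let $\vy^*$ attain $\kappa(\cK)$, and consider the largest $j$ for which $\vy^*$ is feasible. The point $\vy$ found for this $j$ has $\max_i y_i\le\max_i y^*_i$ and $\min_i y_i\ge\min_i y_i^*-\ell^*/J$. Hence $\sqrt{\kappa(\vy)}\ge\sqrt{\kappa(\cK)}-\sqrt{\ell^*/J}\ge(1-\eps/2)\sqrt{\kappa(\cK)}$.
\end{proof}

\section{Our Technique}\label{sec:technique}

Our algorithms keep a state $\vx\in\cK$ and output $\vz=(\vx+\vy)/2$, which is feasible by convexity alone. Following~\cite{PA24}, we look for a constant $C$ and a computable vector $\vg$ such that
\begin{equation}\label{eq:goal}
 F(\vo)\le C\cdot F(\vz)+\inner{\vg}{\vo-\vx}\qquad\forall\,\vo\in[0,1]^n .
\end{equation}
Lemma~\ref{lem:oga} makes the last term negligible on average, which leaves the ratio $1/C$.

The first step towards~\eqref{eq:goal} is due to Aggarwal and Lu~\cite{AL26}, who adapted it from the analysis of double greedy. One turns $\vo$ into $\vz$ a coordinate at a time, and bounds each change by derivatives at two points that do not depend on $\vo$. This yields the vector $\vg$ and a remainder, which is a signed sum of $2n$ partial derivatives. Aggarwal and Lu choose $\vz$ so that the remainder telescopes. In a general body we are not free to make such a choice.

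Our main idea is to apply the same argument to a second, artificial solution $\vv$. It is a random vertex of the cube, drawn from a single chain of vertices, whose mean obeys $\vx+(C-1)\bE[\vv]=C\vz$. Adding $(C-1)\bE[F(\vv)]\ge0$ to $F(\vo)$ cancels all the first-order terms. What is left is a combination of non-negative pairwise interactions, with coefficients that do not depend on $F$. Thus the remainder is small enough for every $F$ if and only if it is small enough for the functions $q_i$, $1-q_i$ and $q_i(1-q_j)$ of a variable $\vq$. The last one is the cut function of a directed edge. Chains of vertices are the classical means to bound a submodular function from below, and Aggarwal and Du~\cite{AD26} use one to normalize the objective. The new ingredient here is the choice of the chain, and the exact criterion that it produces.

A single edge also explains the formula for $\kappa$. Suppose that a random solution cuts the edge $(i,j)$ with probability $t$, and has the opposite orientation otherwise. Its mean has $x_i=1-x_j=t$. If $y_i=\ell$ and $y_j=1-h$, then the midpoint has the value $(t+\ell)(t+h)/4$. The ratio of this value to $t$ is smallest at $t=\sqrt{\ell h}$, where it equals $(\sqrt\ell+\sqrt h)^2/4$. Our hard instances hide this edge from the algorithm.

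\section{Offline Maximization}\label{sec:offline}

This section proves the following theorem.

\begin{theorem}\label{thm:offline}
Let $\cK\subseteq[0,1]^n$ be a body, and let $F$ be a non-negative DR-submodular function. There is a deterministic polynomial time algorithm that, given $\vy\in\cK$ and $\eps\in(0,1)$, makes $O(n\eps^{-2})$ queries and outputs $\vz\in\cK$ with
\[
 F(\vz)\ge\frac{\kappa(\vy)}{4}\cdot\max_{\vo\in\cK}F(\vo)-\eps DG .
\]
\end{theorem}

\subsection{Reduction to Directed Edges}

\begin{definition}\label{def:test}
Let $C>1$ and $\vx,\vz\in[0,1]^n$. Fix an order of the coordinates, and number them $1,\dots,n$ accordingly. The pair $(\vx,\vz)$ \emph{passes the $C$-edge test} in this order if
\begin{align}
 x_j\le Cz_j\quad\text{and}\quad 1-x_j&\le C(1-z_j) &&\forall\,j, \tag{T0}\label{T0}\\
 x_i(1-z_i)+z_i(1-x_j)&\le Cz_i(1-z_j) &&\forall\,i<j, \tag{T1}\label{T1}\\
 (1-x_i)z_i+(1-z_i)x_j&\le C(1-z_i)z_j &&\forall\,i<j. \tag{T2}\label{T2}
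\end{align}
\end{definition}

Given $\vz$ and the order, define for every $\vv\in[0,1]^n$ and $i\in[n]$
\[
 \Delta_i(\vv)\triangleq\partial_iF(z_1,\dots,z_i,v_{i+1},\dots,v_n).
\]
The function $\Delta_i$ depends only on the coordinates after $i$, and it is non-increasing by DR-submodularity. Let
\begin{equation}\label{eq:g}
 a_i\triangleq\Delta_i(\vzero),\qquad b_i\triangleq\Delta_i(\vone),\qquad g_i\triangleq(1-z_i)a_i+z_ib_i .
\end{equation}
The vector $\vg$ can be computed with $2n$ queries. Since $\partial_iF(\vone)\le g_i\le\partial_iF(\vzero)$,
\begin{equation}\label{eq:norm}
 \|\vg\|_2^2\le\|\nabla F(\vzero)\|_2^2+\|\nabla F(\vone)\|_2^2\le2G^2 .
\end{equation}

\begin{proposition}\label{prop:edge}
If $(\vx,\vz)$ passes the $C$-edge test, then Inequality~\eqref{eq:goal} holds for every non-negative DR-submodular function $F$, with the vector $\vg$ defined by~\eqref{eq:g}.
\end{proposition}
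\begin{proof}
Given $\vv\in[0,1]^n$, replace its coordinates by those of $\vz$ one at a time, in the fixed order. As $F$ is concave in coordinate $i$, the $i$-th replacement decreases $F$ by at most $(v_i-z_i)\Delta_i(\vv)$. Thus
\begin{equation}\label{eq:hybrid}
 F(\vv)\le F(\vz)+\sum_{i=1}^n(v_i-z_i)\Delta_i(\vv).
\end{equation}
We use this inequality twice. First, take $\vv=\vo$. Since $o_i-z_i=o_i(1-z_i)-(1-o_i)z_i$ and $b_i\le\Delta_i(\vo)\le a_i$,
\begin{align*}
 (o_i-z_i)\Delta_i(\vo)&\le o_i(1-z_i)a_i-(1-o_i)z_ib_i\\
 &=(o_i-x_i)g_i+x_i(1-z_i)a_i-(1-x_i)z_ib_i .
\end{align*}
Second, let $\vw=(C\vz-\vx)/(C-1)$, which belongs to $[0,1]^n$ by~\eqref{T0}. Draw $\tau$ uniformly from $[0,1)$, and let $\vv$ be the characteristic vector of $\{j\mid w_j>\tau\}$. Adding the two bounds, and using $F(\vv)\ge0$, gives
\[
 F(\vo)\le F(\vo)+(C-1)\bE[F(\vv)]\le C\cdot F(\vz)+\inner{\vg}{\vo-\vx}+\sum_{i=1}^nR_i ,
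\]
where
\[
 R_i\triangleq x_i(1-z_i)a_i-(1-x_i)z_ib_i+(C-1)\,\bE[(v_i-z_i)\Delta_i(\vv)] .
\]
It remains to show that $R_i\le0$ for every $i$.

Consider the chain of $n+1$ vertices that goes from $\vzero$ to $\vone$ by raising the coordinates in non-increasing order of $w_j$, with ties broken arbitrarily. Every possible value of $\vv$ is on this chain. Let $\delta_{ij}\ge0$ be the decrease in $\Delta_i$ at the step of the chain that raises coordinate $j$. Then $\delta_{ij}=0$ for $j\le i$, and every vertex $\vq$ of the chain obeys
\[
 \Delta_i(\vq)=b_i+\sum_{j>i}\delta_{ij}(1-q_j).
\]
In particular, $a_i=b_i+\sum_{j>i}\delta_{ij}$. We substitute these expressions into $R_i$, and use $\bE[v_i]=w_i$ and $\bE[v_i(1-v_j)]=\max\{w_i-w_j,0\}$. The coefficient of $b_i$ is $x_i-z_i+(C-1)(w_i-z_i)=0$. The coefficient of $\delta_{ij}$ is
\[
 x_i(1-z_i)+(C-1)\big[\max\{w_i-w_j,0\}-z_i(1-w_j)\big].
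\]
If $w_i\le w_j$, then the identity $(C-1)(1-w_j)=C(1-z_j)-(1-x_j)$ shows that this coefficient is
\[
 x_i(1-z_i)+z_i(1-x_j)-Cz_i(1-z_j),
\]
which is non-positive by~\eqref{T1}. If $w_i>w_j$, then the coefficient is
\[
 x_i(1-z_i)+(C-1)\big[(w_i-z_i)-(1-z_i)w_j\big]=(1-x_i)z_i+(1-z_i)x_j-C(1-z_i)z_j,
\]
which is non-positive by~\eqref{T2}.
\end{proof}

\subsection{The Midpoint Passes the Test}

Fix $\vy\in[0,1]^n$, and write $\ell=\min_iy_i$, $h=1-\max_iy_i$ and $\kappa=\kappa(\vy)=(\sqrt\ell+\sqrt h)^2$. Note that $\kappa\le2(\ell+h)\le2$. We may assume $\kappa>0$, since otherwise our guarantees are trivial. Given $\vz$, define the \emph{level} of coordinate $i$ as
\begin{equation}\label{eq:level}
 t_i\triangleq\min\{2z_i-\ell,\;2(1-z_i)-h\}.
\end{equation}

\begin{lemma}\label{lem:midpoint}
For every $\vx\in[0,1]^n$ and $\vz=(\vx+\vy)/2$, the pair $(\vx,\vz)$ passes the $(4/\kappa)$-edge test in non-decreasing order of levels.
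\end{lemma}
\begin{proof}
Let $C=4/\kappa\ge2$. Since $\ell\le y_j\le1-h$, every coordinate $j$ obeys
\begin{equation}\label{eq:xz}
 x_j\le2z_j-\ell\qquad\text{and}\qquad1-x_j\le2(1-z_j)-h .
\end{equation}
This implies~\eqref{T0}. Replacing $\vx,\vy,\vz$ with $\vone-\vx,\vone-\vy,\vone-\vz$ exchanges $\ell$ with $h$ and~\eqref{T1} with~\eqref{T2}, and it preserves $\kappa$ and the levels. Hence it suffices to prove~\eqref{T1}.

Fix $i<j$, and let $t=t_i$. Since $t_j\ge t$, we have $1-z_j\ge(t+h)/2$. Together with~\eqref{eq:xz}, this gives
\[
 C(1-z_j)-(1-x_j)\ge(C-2)(1-z_j)+h\ge\frac{C(t+h)}2-t .
\]
Therefore~\eqref{T1} follows once we show that
\begin{equation}\label{eq:scalar}
 x_i(1-z_i)+tz_i\le Cz_i\cdot\frac{t+h}2 .
\end{equation}
There are two cases, according to the term that attains the minimum in~\eqref{eq:level}.

Suppose $t=2z_i-\ell$. Then $x_i\le t$ by~\eqref{eq:xz}, so the left side of~\eqref{eq:scalar} is at most $t$. The right side is $(t+\ell)(t+h)/\kappa$. This is at least $t$ because
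\[
 (t+\ell)(t+h)-\kappa t=\big(t-\sqrt{\ell h}\big)^2 .
\]

Suppose $t=2(1-z_i)-h$. Then the right side of~\eqref{eq:scalar} is $Cz_i(1-z_i)$. By~\eqref{eq:xz}, the left side is at most
\[
 4z_i(1-z_i)-\ell(1-z_i)-hz_i=(4-\kappa)z_i(1-z_i)-\big(\sqrt\ell\,(1-z_i)-\sqrt h\,z_i\big)^2 .
\]
This completes the proof since $4-\kappa\le4/\kappa$.
\end{proof}

\subsection{The Algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
Let $\vx^{(1)}\gets\vy$.\\
\For{$k=1$ \KwTo $L$}{
 Let $\vz^{(k)}\gets(\vx^{(k)}+\vy)/2$.\label{line:z}\\
 Sort the coordinates in non-decreasing order of their levels~\eqref{eq:level} in $\vz^{(k)}$.\label{line:order}\\
 Compute the vector $\vg^{(k)}$ defined by~\eqref{eq:g} for $F$, $\vz^{(k)}$ and this order.\label{line:g}\\
 Let $\vx^{(k+1)}\gets\Pi_\cK\big(\vx^{(k)}+\frac{D}{G\sqrt{2L}}\,\vg^{(k)}\big)$.
}
\Return a vector maximizing $F$ among $\vz^{(1)},\dots,\vz^{(L)}$.
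\caption{\texttt{Midpoint Ascent}}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Run Algorithm~\ref{alg:main} with $L=\lceil\eps^{-2}\rceil$. Every $\vz^{(k)}$ is the midpoint of two points of $\cK$, and hence is feasible. Fix $\vo\in\cK$. By Lemma~\ref{lem:midpoint} and Proposition~\ref{prop:edge},
\begin{equation}\label{eq:step}
 F(\vz^{(k)})\ge\frac\kappa4\Big[F(\vo)-\inner{\vg^{(k)}}{\vo-\vx^{(k)}}\Big].
\end{equation}
By~\eqref{eq:norm} and Lemma~\ref{lem:oga}, the inner products sum to at most $DG\sqrt{2L}$. Since $\kappa\le2$, the average of the values $F(\vz^{(k)})$ is at least $\frac\kappa4F(\vo)-DG/\sqrt L$.
\end{proof}

\section{Online Maximization}\label{sec:online}

Algorithm~\ref{alg:main} fixes $\vz^{(k)}$ before it makes the queries of iteration $k$. It therefore works online as well.

\begin{theorem}\label{thm:online}
There is a deterministic polynomial time online algorithm that, given $\vy\in\cK$, makes $2n$ queries per time step and picks points $\vz^{(1)},\dots,\vz^{(L)}\in\cK$ with
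\[
 \sum_{k=1}^LF_k(\vz^{(k)})\ge\frac{\kappa(\vy)}4\cdot\max_{\vo\in\cK}\sum_{k=1}^LF_k(\vo)-DG\sqrt L .
\]
This holds even if the adversary chooses $F_k$ after seeing $\vz^{(k)}$.
\end{theorem}
\begin{proof}
In step $k$, play the point $\vz^{(k)}$ of Algorithm~\ref{alg:main}, and use $F_k$ on Line~\ref{line:g}. Inequality~\eqref{eq:step} holds with $F_k$ in place of $F$. Sum it over $k$, and apply Lemma~\ref{lem:oga} as before.
\end{proof}

The ratio in this theorem is also optimal. Consider an online algorithm with polynomially many queries per step and regret $\mathrm{poly}(n)\cdot DG\cdot L^{1-c}$, for a constant $c>0$. Giving it the same function for polynomially many steps yields an offline algorithm with the same ratio, to which the next section applies.

\section{Inapproximability}\label{sec:hard}

The results of this section hold for randomized algorithms with unbounded computation. They remain true if an additive error of $o(1)\cdot DG$ is allowed. The first of them matches Theorem~\ref{thm:offline}.

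\begin{theorem}\label{thm:tight}
Fix $0\le\ell\le m\le1$ and $\eps>0$. No algorithm making $e^{o(n)}$ queries has ratio $\frac14(\sqrt\ell+\sqrt{1-m})^2+\eps$ for maximizing a non-negative DR-submodular function over a body that contains a given point of $[\ell,m]^n$. This holds even if the body is the intersection of the cube with one halfspace.
\end{theorem}

The second result concerns each body separately. A single body has a fixed dimension, so as in~\cite{V13} we study its \emph{refinements}, in which every coordinate is split into many copies. For $\cK\subseteq[0,1]^d$, let
\[
 \cK^{(N)}\triangleq\Big\{(\vx_1,\dots,\vx_N)\in([0,1]^d)^N\;\Big|\;\frac1N\sum_{s=1}^N\vx_s\in\cK\Big\}.
\]
We call $\frac1N\sum_s\vx_s$ the \emph{mean} of the point $(\vx_1,\dots,\vx_N)$. Passing to the mean does not decrease centrality, and repeating a point $N$ times preserves it. Hence $\kappa(\cK^{(N)})=\kappa(\cK)$.

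\begin{theorem}\label{thm:every}
Let $\cK\subseteq[0,1]^d$ be a body that is not contained in a facet of the cube, and let $\eps>0$. Theorem~\ref{thm:offline} gives the ratio $\kappa(\cK)/4$ on every refinement of $\cK$, while no algorithm making $e^{o(N)}$ queries has ratio $\kappa(\cK)+\eps$ on all the refinements $\cK^{(N)}$.
\end{theorem}

The assumption about facets costs nothing, since a coordinate that is fixed to $0$ or to $1$ can be substituted into $F$ and removed.

Both theorems follow from the next lemma. Its proof adapts the directed matching instance and the logarithmic smoothing of Vondr\'ak~\cite{V13}. Mualem and Feldman~\cite{MF23} used the same framework for the case $\ell=0$.

\begin{lemma}\label{lem:hide}
Let $\cK\subseteq[0,1]^d$ be a body, let $\vu,\vv\in\bR^d$ be probability vectors, and let
\[
 \Gamma\triangleq\max_{\vq\in\cK}\,\inner{\vu}{\vq}\cdot\inner{\vv}{\vone-\vq}.
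\]
Suppose that $\vp\in\cK$ and $\theta>0$ obey $\theta\le p_i\le1-\theta$ whenever $u_i+v_i>0$. Then, for every $\eta\in(0,1)$, there is $c>0$ such that for all large $N$ there is a random non-negative smooth DR-submodular function $F$ on $([0,1]^d)^N$ with the following properties.
\begin{enumerate}
\item There is always a point $\vo$ with mean $\vp$ and $F(\vo)\ge\theta-\eta$.
\item If an algorithm makes at most $e^{cN}$ queries and outputs $\vx\in\cK^{(N)}$, then $\bE[F(\vx)]\le\Gamma+\eta$.
\item All the partial derivatives of $F$ are $O(1/N)$, so one can take $DG=O(1)$.
\end{enumerate}
Consequently, no constant ratio above $\Gamma/\theta$ is achievable with $e^{o(N)}$ queries.
\end{lemma}
\begin{proof}
Note that $\theta\le1/2$. Let $\theta'=\lfloor\theta N\rfloor/N$, which is at least $\theta/2$ for large $N$. Let $S,T\subseteq[N]$ be a uniformly random pair of disjoint sets of size $\theta'N$, and let $\bar S,\bar T$ be their complements. For $X\subseteq[N]$, define the affine functions
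\[
 A_X=\frac1{|X|}\sum_{s\in X}\inner{\vu}{\vx_s},\qquad B_X=\frac1{|X|}\sum_{s\in X}\inner{\vv}{\vone-\vx_s},
\]
and write $A=A_{[N]}$ and $B=B_{[N]}$. Let
\[
 H_0=AB,\qquad H_1=\theta'A_SB_T+(1-\theta')A_{\bar S}B_{\bar T}.
\]
Both functions take values in $[0,1]$. Their Hessians have non-positive entries, since each $A_X$ is non-decreasing and each $B_X$ is non-increasing. Let $\sigma=A_S-A$, $\rho=B_T-B$ and $\gamma=\theta'/(1-\theta')\le1$. Then $A_{\bar S}=A-\gamma\sigma$ and $B_{\bar T}=B-\gamma\rho$, which gives $H_1=H_0+\gamma\sigma\rho$.

\emph{Construction.} We interpolate slowly between $H_0$ and $H_1$. Let $\delta=\eta\theta^2/(56d^2)$. Choose a smooth function $\omega\colon\bR\to[0,1]$ with $|\omega'|,|\omega''|\le\delta$ that is $1$ on $[2\ln\theta,\infty)$ and $0$ on some half-line $(-\infty,-R]$. Let $W(\sigma,\rho)=\omega(\ln(\sigma^2+\rho^2))$, with $W(0,0)=0$. Then $W=0$ whenever $|\sigma|,|\rho|<r_0$, for a constant $r_0>0$ that does not depend on $N$. Denoting by $\mu$ the average of all $dN$ coordinates, we define
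\[
 F=H_0+\gamma\sigma\rho W+\eta\mu(1-\mu)=(1-W)H_0+WH_1+\eta\mu(1-\mu).
\]
Clearly $0\le F\le2$.

\emph{DR-submodularity.} Let $r^2=\sigma^2+\rho^2$. As a function of $(\sigma,\rho)$, the first and second partial derivatives of $W$ are bounded in absolute value by $2\delta/r$ and $6\delta/r^2$. Thus each second partial derivative of $\sigma\rho W$ is within $7\delta$ of $W$ times the same derivative of $\sigma\rho$. The coefficients of the affine functions $\sigma$ and $\rho$ are at most $2/(\theta N)$ in absolute value. Hence each entry of the Hessian of $H_0+\gamma\sigma\rho W$ exceeds the same entry of $(1-W)\nabla^2H_0+W\nabla^2H_1$ by at most
\[
 4\cdot7\delta\cdot\frac{4}{(\theta N)^2}=\frac{2\eta}{(dN)^2}.
\]
Every entry of the Hessian of $\eta\mu(1-\mu)$ is $-2\eta/(dN)^2$, so $F$ is DR-submodular. Moreover, $F$ is a function of $A,B,\sigma,\rho,\mu$ with bounded first derivatives, which gives Property~3.

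\emph{Property 1.} For every $i$ with $u_i+v_i>0$, set coordinate $i$ of $\vo_s$ to $1$ for $s\in S$, to $0$ for $s\in T$, and to $(p_i-\theta')/(1-2\theta')$ for the other indices $s$, if there are any. For every other $i$, set this coordinate to $p_i$ for all $s$. The mean of $\vo$ is $\vp$. At $\vo$ we have $A_S=B_T=1$ and $\sigma=1-\inner\vu\vp\ge\theta$. Thus $W=1$, and $F(\vo)\ge H_1(\vo)\ge\theta'\ge\theta-\eta$ for large $N$.

\emph{Property 2.} The function $F_0=H_0+\eta\mu(1-\mu)$ does not depend on $(S,T)$, and it is at most $\Gamma+\eta/4$ on $\cK^{(N)}$. Consider a fixed point. By Hoeffding's inequality for sampling without replacement~\cite{H63}, it obeys $|\sigma|,|\rho|<r_0$ except with probability $4e^{-r_0^2\theta N}$. In that case $F$ and $F_0$ agree in a neighborhood of the point.

Fix the random bits of the algorithm, and run it on $F_0$. Its queries and its output form at most $e^{cN}+1$ points that do not depend on $(S,T)$. For $c=r_0^2\theta/2$, with probability $1-o(1)$ the functions $F$ and $F_0$ agree around all of these points. Then the run on $F$ is identical, and its output has value at most $\Gamma+\eta/4$. Since $F\le2$, Property~2 follows.
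\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $h=1-m$, and assume first that $\ell,h>0$. Let $\theta=\sqrt{\ell h}\le1/2$ and
\[
 \cK=\Big\{\vq\in[0,1]^2\;\Big|\;\sqrt h\,q_1+\sqrt\ell\,(1-q_2)\le\theta\big(\sqrt\ell+\sqrt h\big)\Big\}.
\]
This body contains both $(\ell,m)$ and $\vp=(\theta,1-\theta)$. Each of its refinements is defined by one linear inequality, and contains a point whose coordinates are all in $[\ell,m]$. By the AM-GM inequality, every $\vq\in\cK$ obeys
\[
 \theta\cdot q_1(1-q_2)=\sqrt h\,q_1\cdot\sqrt\ell\,(1-q_2)\le\tfrac14\theta^2\big(\sqrt\ell+\sqrt h\big)^2 .
\]
Lemma~\ref{lem:hide} with $\vu=\ve_1$ and $\vv=\ve_2$ now gives the claim.

If $\ell$ or $h$ is zero, replace each zero by a small positive number in the definitions of $\theta$ and $\cK$. We still have $\theta\le1/2$, and the body still contains the original point $(\ell,m)$. The bound on the ratio grows by an arbitrarily small amount.
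\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Only the hardness needs a proof. Let $\ell^*=\max_{\vq\in\cK}\min_iq_i$ and $h^*=\max_{\vq\in\cK}\min_i(1-q_i)$, and let $\vq'$ and $\vq''$ attain these maxima. Both numbers are positive because $\cK$ is convex and lies in no facet. By the minimax theorem, there are probability vectors $\vu$ and $\vv$ such that $\inner\vu\vq\le\ell^*$ and $\inner\vv{\vone-\vq}\le h^*$ for all $\vq\in\cK$. For these vectors, $\Gamma\le\ell^*h^*$. Let
\[
 \vp=\frac{h^*\vq'+\ell^*\vq''}{\ell^*+h^*}\in\cK,\qquad\theta=\frac{\ell^*h^*}{\ell^*+h^*}.
\]
Then $\vp\in[\theta,1-\theta]^d$, so Lemma~\ref{lem:hide} rules out every constant ratio above $\ell^*+h^*$.

It remains to show that $\ell^*+h^*\le\kappa(\cK)$. The point $\vy=(\ell^*\vq'+h^*\vq'')/(\ell^*+h^*)$ belongs to $\cK$. It obeys $\min_iy_i\ge(\ell^*)^2/(\ell^*+h^*)$ and $1-\max_iy_i\ge(h^*)^2/(\ell^*+h^*)$. Hence $\kappa(\vy)\ge\ell^*+h^*$.
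\end{proof}

\section{Application to Matroid Bases}\label{sec:bases}

Let $f\colon2^{[n]}\to\bR_{\ge0}$ be a submodular function given by a value oracle, and let $\cM$ be a matroid on $[n]$. We wish to maximize $f$ over the bases of $\cM$. After deleting loops and contracting coloops, we may assume that $\cM$ has neither.

Let $\cK$ be the base polytope of $\cM$. The \emph{fractional base packing number} $\nu$ of $\cM$ is given by $1/\nu=\min_{\vy\in\cK}\|\vy\|_\infty$. For $\nu\le2$, Vondr\'ak~\cite{V13} obtained the ratio $\frac12(1-1/\nu)-o(1)$. He also showed that $1-1/\nu$ cannot be beaten when $\nu=k/(k-1)$ for an integer $k$. The next theorem takes into account the packing number $\nu^*$ of the dual matroid as well.

\begin{theorem}\label{thm:bases}
For every $\eps>0$, there is a randomized polynomial time algorithm for maximizing $f$ over the bases of $\cM$ with ratio
\[
 \tfrac14\Big(\sqrt{1-1/\nu}+\sqrt{1-1/\nu^*}\Big)^2-\eps .
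\]
In particular, for any fixed $\nu_0\in(1,2]$, it has ratio $1-1/\nu_0-\eps$ on the matroids with $\nu,\nu^*\ge\nu_0$. On this class, the ratio $1-1/\nu_0+\eps$ requires exponentially many value queries.
\end{theorem}

For example, the ratio is $1/2-\eps$ whenever the ground set is the disjoint union of two bases.

\begin{proof}
Let $\vy$ be the point of $\cK$ of minimum Euclidean norm. By a theorem of Fujishige~\cite{F80}, this point maximizes $\min_iy_i$ over $\cK$. The base polytope of the dual is $\vone-\cK$, and its point of minimum norm is $\vone-\vy$ because $\sum_iy_i$ is constant on $\cK$. Hence $\vy$ also minimizes $\max_iy_i$. We get $\min_iy_i=1-1/\nu^*$ and $\max_iy_i=1/\nu$, so the ratio to be proved is $\kappa(\cK)/4-\eps$.

Let $F$ be the multilinear extension of $f$, which is non-negative and DR-submodular. Pipage rounding turns any $\vz\in\cK$ into a random base of expected value at least $F(\vz)$~\cite{V13}. In particular, the optimal value is $\mathrm{OPT}=\max_{\vz\in\cK}F(\vz)$.

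We first bound $f$ in terms of $\mathrm{OPT}$. Every element belongs to some base and is missing from another. Averaging $n$ bases of either kind shows that $\vy\in[1/n,1-1/n]^n$. Fix a set $X$, and let $\vq$ agree with $\vy$ on $X$ and vanish elsewhere. The points $\vq+\frac n{n-1}(\vy-\vq)$ and $\vone_X-\frac n{n-1}(\vone_X-\vq)$ belong to the cube. Thus non-negativity and concavity along non-negative directions give $F(\vy)\ge F(\vq)/n\ge f(X)/n^2$. Hence $\max_Xf(X)\le n^2\cdot\mathrm{OPT}$.

We now run Algorithm~\ref{alg:main} with the point of Lemma~\ref{lem:anchor}, and with an estimate in place of $\vg$. Sample a set $X$ containing each $i$ independently with probability $z_i$. Number the elements in the order of Line~\ref{line:order}, let $X_i=X\cap[i-1]$, and let
\[
 \hat g_i=(1-z_i)\,f(i\mid X_i)+z_i\,f(i\mid X_i\cup\{i+1,\dots,n\}),
\]
where $f(i\mid Y)=f(Y\cup\{i\})-f(Y)$. Conditioned on the past, $\bE[\hat\vg]=\vg$. By submodularity, $|\hat g_i|\le\max\{|f(i\mid\varnothing)|,|f(i\mid[n]\setminus\{i\})|\}$. This gives a computable bound $G'\le n^{2.5}\cdot\mathrm{OPT}$ on $\|\hat\vg\|_2$, which we use in the step size of Lemma~\ref{lem:oga} with $D=\sqrt n$. (If $G'=0$, then $f$ is constant.) Taking expectations in~\eqref{eq:step} and in Lemma~\ref{lem:oga}, a uniformly random iterate $\vz$ obeys
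\[
 \bE[F(\vz)]\ge\Big(\frac{(1-\eps)\kappa(\cK)}4-\frac{n^3}{2\sqrt L}\Big)\cdot\mathrm{OPT}.
\]
Choosing $L=\lceil n^6\eps^{-2}\rceil$ and rounding $\vz$ gives the algorithm.

For the hardness, take a rational $\theta\in[1-1/\nu_0,1/2]$ smaller than $1-1/\nu_0+\eps$. Apply Lemma~\ref{lem:hide} to the body that consists of the single point $\vp=(\theta,1-\theta)$, with $\vu=\ve_1$ and $\vv=\ve_2$. Here $\Gamma/\theta=\theta$. When $\theta N$ is an integer, the refinement is the base polytope of a partition matroid with $\nu=\nu^*=1/(1-\theta)\ge\nu_0$. The point $\vo$ constructed in the lemma is then integral. Finally, the restriction of $F$ to the vertices of the cube is a non-negative submodular set function.
\end{proof}

\section{Conclusion}

We have shown that $\kappa/4$ is the optimal offline and online ratio for DR-submodular maximization over convex bodies of centrality $\kappa$, and that centrality determines the approximability of every body up to a factor of $4$. Two questions remain open. The first is the exact constant for down-closed bodies. The second is how much of our guarantee survives when all the queries must be feasible, as they must be under bandit feedback.

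\appendix

\section{Implication for Covering and Fairness Constraints}\label{app:covering}

Let $\cP$ be a down-closed body, and let $\mathbf M$ and $\vc$ be a non-negative matrix and a non-negative vector. For $\beta\in[0,1]$, define
\[
 \cK_\beta\triangleq\{\vx\in\cP\mid\mathbf M\vx\ge\beta\vc\}.
\]
The algorithm may output any point of $\cK_\beta$, and it is compared with the best point of $\cK_1$. Suppose we are given $\vy\in\cK_1$ with $\|\vy\|_\infty\le m$. Write $h=1-m$ and $s=1-\beta$, and let
\[
 \psi\triangleq\max_{\mu\in[0,1]}(1-\mu)(s+\mu h)=
 \begin{cases}
 (h+s)^2/(4h)&\text{if }s<h,\\
 s&\text{otherwise.}
 \end{cases}
\]

\begin{theorem}\label{thm:covering}
In this setting, the ratio $\min\{\psi,1/3\}$ is achievable offline and online, with the error terms of Theorems~\ref{thm:offline} and~\ref{thm:online}. For any fixed $\beta$, $m>0$ and $\eps>0$, no algorithm making $e^{o(n)}$ queries has ratio $\psi+\eps$.
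\end{theorem}
\begin{proof}
For the algorithm, we may assume $0<\psi\le1/3$. Indeed, $\psi$ is continuous in $\beta$ and is at most $1/4$ at $\beta=1$, so if $\psi>1/3$ we can increase $\beta$ until $\psi=1/3$.

The maximum defining $\psi$ is attained at $\mu=(h-s)/(2h)$ if $s<h$, and at $\mu=0$ otherwise. Let $\lambda=1-\mu$ and $\gamma=s+\mu h$, so that $\psi=\lambda\gamma$. In both cases $\lambda\ge(1+s)/2$ and $\gamma\le\lambda$. Since $s\le\psi\le1/3$, this yields
\begin{equation}\label{eq:params}
 \lambda-s\ge\frac{1-s}2\ge\psi
 \qquad\text{and}\qquad
 \gamma\Big(1+\frac\lambda2\Big)^2\le\sqrt\psi+\frac{5\psi}4\le1 .
\end{equation}
Run Algorithm~\ref{alg:main} over $\cK_1$ with two changes. On Line~\ref{line:z}, set
\[
 z_i=\max\Big\{\mu y_i+(\lambda-s)x_i,\;\frac{\lambda x_i}{1+\lambda x_i}\Big\}.
\]
On Line~\ref{line:order}, sort in non-decreasing order of $Cz_i-x_i$, where $C=1/\psi$. We have $\mu\vy+(\lambda-s)\vx\le\vz\le\mu\vy+\lambda\vx$ and $\mu+\lambda-s=\beta$. Hence $\vz\in\cK_\beta$. The analyses of Sections~\ref{sec:offline} and~\ref{sec:online} apply once we show that $(\vx,\vz)$ passes the $C$-edge test.

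We claim that every coordinate obeys
\begin{equation}\label{eq:onesided}
 x_i(1-z_i)\le z_i/\lambda\qquad\text{and}\qquad 1/\lambda+1-x_i\le C(1-z_i).
\end{equation}
The first inequality restates $z_i\ge\lambda x_i/(1+\lambda x_i)$. The second is equivalent to $1-z_i\ge\gamma(1+\lambda(1-x_i))$, and we check it for both terms of the maximum using~\eqref{eq:params}. For the first term,
\[
 1-\mu y_i-(\lambda-s)x_i\ge\gamma+(\lambda-s)(1-x_i)\ge\gamma+\psi(1-x_i).
\]
For the second term, it holds because $\gamma(1+\lambda x_i)(1+\lambda(1-x_i))\le\gamma(1+\lambda/2)^2\le1$.

Inequalities~\eqref{eq:onesided} imply $z_i<1$ and the second half of~\eqref{T0}. They also imply~\eqref{T1} for all pairs $i,j$, including $j=i$. The case $j=i$ can be rewritten as
\[
 (1-x_i)z_i\le(1-z_i)(Cz_i-x_i).
\]
This gives the first half of~\eqref{T0}, and by the choice of the order it also gives~\eqref{T2}.

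For the hardness, take a small $\theta>0$. Let $\cP=\{\vq\in[0,1]^3\mid q_1/\theta+q_3/m\le1\}$, and let the covering constraint be $q_2+hq_3/m\ge1-\theta$. Then $\cK_1$ contains both $(0,m,m)$ and $\vp=(\theta,1-\theta,0)$. For every $\vq\in\cK_\beta$, setting $\mu=q_3/m\in[0,1]$ gives
\[
 q_1(1-q_2)\le\theta(1-\mu)(s+\theta+\mu h)\le\theta(\psi+\theta).
\]
Apply Lemma~\ref{lem:hide} to $\cK_\beta$ with $\vu=\ve_1$ and $\vv=\ve_2$. The refined instance again has one packing constraint and one covering constraint. Its point $\vo$ has mean $\vp$, and hence satisfies the unrelaxed constraints. Thus no constant ratio above $\psi+\theta$ is achievable.
\end{proof}

In the fairness setting of El Halabi et al.~\cite{E24}, the body $\cP$ is a matroid polytope intersected with upper bounds on the groups, and the covering constraints are the lower bounds on the groups. Randomized pipage rounding preserves marginals. Thus it turns our output into an independent set that obeys the relaxed fairness constraints in expectation. For example, for $m=1/2$ and $\beta=0.7$ we get the ratio $0.32$, whereas the bound in~\cite[Appendix~A]{MTF24} is below $0.18$. Our matching hardness is for general packing and covering constraints, and we do not claim it for this special case.

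\begin{thebibliography}{99}

\bibitem{AD26} V.~Aggarwal and D.~Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

\bibitem{AL26} V.~Aggarwal and Y.~Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

\bibitem{BLKB17} A.~Bian, K.~Y.~Levy, A.~Krause, and J.~M.~Buhmann. Continuous DR-submodular maximization: Structure and algorithms. In \emph{NeurIPS}, 2017.

\bibitem{BBK19} Y.~Bian, J.~M.~Buhmann, and A.~Krause. Optimal continuous DR-submodular maximization and applications to provable mean field inference. In \emph{ICML}, 2019.

\bibitem{BF24} N.~Buchbinder and M.~Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. In \emph{STOC}, 2024.

\bibitem{BFNS14} N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz. Submodular maximization with cardinality constraints. In \emph{SODA}, 2014.

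\bibitem{BFNS15} N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz. A tight linear time $(1/2)$-approximation for unconstrained submodular maximization. \emph{SIAM J. Comput.}, 44(5), 2015.

\bibitem{D22} D.~Du. Lyapunov function approach for approximation algorithm design and analysis: With applications in submodular maximization. arXiv:2205.12442, 2022.

\bibitem{DTST20} C.~D\"urr, N.~K.~Thang, A.~Srivastav, and L.~Tible. Non-monotone DR-submodular maximization over general convex sets. In \emph{IJCAI}, 2020.

\bibitem{E24} M.~El~Halabi, J.~Tarnawski, A.~Norouzi-Fard, and T.-D.~Vuong. Fairness in submodular maximization over a matroid constraint. In \emph{AISTATS}, 2024.

\bibitem{FMV11} U.~Feige, V.~S.~Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J. Comput.}, 40(4), 2011.

\bibitem{FK26} M.~Feldman and A.~Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

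\bibitem{FNS11} M.~Feldman, J.~Naor, and R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. In \emph{FOCS}, 2011.

\bibitem{F80} S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.}, 5(2), 1980.

\bibitem{H63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58(301), 1963.

\bibitem{J13} M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem{MF23} L.~Mualem and M.~Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. In \emph{AISTATS}, 2023.

\bibitem{MTF24} L.~Mualem, M.~Tukan, and M.~Feldman. Bridging the gap between general and down-closed convex sets in submodular maximization. arXiv:2401.09251, 2024.

\bibitem{NRW20} R.~Niazadeh, T.~Roughgarden, and J.~R.~Wang. Optimal algorithms for continuous non-monotone submodular and DR-submodular maximization. \emph{J. Mach. Learn. Res.}, 21, 2020.

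\bibitem{OV11} S.~Oveis~Gharan and J.~Vondr\'ak. Submodular maximization by simulated annealing. In \emph{SODA}, 2011.

\bibitem{PA24} M.~Pedramfar and V.~Aggarwal. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. In \emph{NeurIPS}, 2024.

\bibitem{TS21} N.~K.~Thang and A.~Srivastav. Online non-monotone DR-submodular maximization. In \emph{AAAI}, 2021.

\bibitem{V13} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.}, 42(1), 2013.

\bibitem{Z24} Q.~Zhang, Z.~Wan, Z.~Deng, Z.~Chen, X.~Sun, J.~Zhang, and Y.~Yang. Boosting gradient ascent for continuous DR-submodular maximization. arXiv:2401.08330, 2024.

\bibitem{Z03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
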